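# Sample Allocation in Multivariate Surveys Whose Objectives Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least cost allocation for a multipurpose survey can be computed only after all of its precision requirements are known. Here the requirements arrive over time, each must be met on arrival, and the cost of units already drawn cannot be recovered. For linear costs and variance constraints, a minimum chi-square rule for enlarging the sample is shown to cost at most twice as much as the best plan made with full foreknowledge, whatever the numbers of strata and constraints. No rule can guarantee a smaller factor. The bound allows for finite population corrections and panel attrition. Without attrition, it is also achieved in whole numbers, and the best factor for $T$ rounds of continuous allocation is found for every $T$; it is $9/8$ when $T=2$. When finite population corrections are negligible, the best factor is $9/4$ for bounds on the expected convex loss of normal errors and $e$ for bounds on generalized variances. The factor $e$ also suffices for joint confidence requirements on normal errors, if the tolerance region is convex and either it is symmetric or the level is at least $0.9$. For this last result, the Gaussian (B)-inequality is extended to all convex sets of measure at least $0.9$.

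KEY WORDS: Multipurpose surveys; Supplementary samples; Competitive ratio; Stratified sampling; Gaussian inequalities.

## 1. INTRODUCTION

Since Neyman (1934), the theory of optimum allocation has started from a complete statement of what the survey is to estimate. With several variables, Dalenius (1957) and Kokan (1963) placed a bound on each variance and minimized the cost. Bethel (1989) expressed the solution through Lagrangian multipliers and derived the effect of small changes in the bounds, and he and Chromy (1987) gave the algorithms in common use. But the list of objectives is seldom final. Sponsors add variables and domains, variances drift, and panels lose members. By then part of the sample has been paid for, and the designer can only top it up.

Two responses suggest themselves. One is to buy the cheapest supplement that meets each new requirement. The other is to take, in each stratum, the largest of the single-variable allocations, a practice discussed by Tam (2026). Both are simple, but Section 7 shows that after $T$ requirements both can cost more than $\sqrt T/4$ times the optimum. Kadane (2005) constructs increasing sequences of optimum allocations, but for a single fixed objective. Nor is the general theory of online optimization encouraging: with linear covering constraints in $I$ variables, every rule can be made to lose a factor of order $\log I$ (Buchbinder and Naor 2009).

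This paper determines the cost of not knowing the objectives. For linear costs and variance constraints, the best possible guarantee is a factor of exactly 2, independent of the numbers of strata, variables and revisions. It is obtained by moving to the acceptable allocation nearest to the current one in chi-square distance. More generally, the best factor is $(1+r)^{1/r}$ for requirements that are convex in the $(-r)$-th powers of the sample sizes, and $e$ for those convex in the logarithms. For variance constraints without attrition, the best factor is also found for each number of rounds, and an integer algorithm is given.

Several ingredients come from earlier work. The rule is a projection of the kind introduced by Bregman (1967). Its analysis is related to that of Devanur and Jain (2012), who obtain constant factors for online matching with concave returns. The lower bounds use nested random sets, as in Karp, Vazirani, and Vazirani (1990). The constants are those of Knopp's (1928) inequality for power means, and Cox (1984) studies finite-length constants in the related martingale inequalities.

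A designer may also ask that all estimates fall within given margins with a stated joint probability. For normal errors and symmetric margins, the convexity needed here is the (B)-theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004); see Milman, Nakamura, and Tsuji (2026) for related inequalities. That theorem does not cover one-sided margins, and it fails if symmetry is replaced by containing the origin (Nayar and Tkocz 2013) or by centering (Ammari 2026). It will be shown that no symmetry is needed once the probability is at least $0.9$, in any dimension.

## 2. THE ALLOCATION MODEL

There are $I$ strata, with population sizes $N_i$, weights $W_i$ and unit costs $c_i>0$. An *allocation* is a real vector $n$ with $0<n_i\le N_i$, where $N_i=\infty$ is permitted. Inequalities, maxima and products of vectors are taken by coordinates. The variance constraint

$$\sum_i W_i^2S_{ij}^2\,(1/n_i-1/N_i)\le v_j^2$$

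can be written as

$$\sum_i a_{ij}/n_i\le 1,\qquad a_{ij}=W_i^2S_{ij}^2\Big/\Big(v_j^2+\sum_k W_k^2S_{kj}^2/N_k\Big). \tag{1}$$

The coefficients of a constraint are taken to be known when it is imposed.

More generally, a *requirement* is a nonempty, relatively closed set $R$ of allocations which contains every allocation larger than one of its members. Put

$$\ell_r(z)=(z^{-r}-1)/r\quad (r>0),\qquad \ell_0(z)=-\log z.$$

Call $R$ *$r$-convex* if it is convex in the coordinates $\ell_r(n_i)$. By the power mean inequality, it is then $r'$-convex for $0\le r'<r$. Any feasible system of constraints (1) is 1-convex.

For three further examples, neglect finite population corrections and let $S_i$ be the covariance matrix in stratum $i$. Under the normal approximation, the vector of sampling errors is $\varepsilon(n)=\sum_i n_i^{-1/2}\xi_i$, with independent $\xi_i\sim N(0,W_i^2S_i)$.

(a) A bound on $E\,L(\varepsilon(n))$, for a convex loss $L\ge0$, is $\tfrac12$-convex. Indeed, $E\,L(\sum s_i\xi_i)$ is convex in $s$ and even in each $s_i$, and hence nondecreasing in each $s_i\geq 0$. This covers the expected maximum error and the expected sum of absolute errors.

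(b) A bound on the generalized variance $\det\sum_i W_i^2S_i/n_i$ is 0-convex. By the Cauchy-Binet formula, the determinant is a polynomial in the $1/n_i$ with nonnegative coefficients.

(c) A joint confidence requirement has the form $P(\varepsilon(n)\in K)\ge p$, with $K$ closed and convex. It is treated in Section 5.

The survey begins with an allocation $n^0$, which may be arbitrarily small. In round $t=1,\dots,T$, a fraction $\theta_i^t\in(0,1]$ of the sample in stratum $i$ is retained, leaving $m^t=\theta^t n^{t-1}$. A requirement $R_t$ is then announced. The designer chooses $n^t\in R_t$ with $n^t\ge m^t$, and the total cost is

$$C=c'n^0+\sum_{t=1}^T c'(n^t-m^t). \tag{2}$$

A *rule* makes each choice without knowledge of later rounds. Let $g$ be the least value of (2) when all the $R_t$ and $\theta^t$ are known from the start. A rule has *ratio* $\rho$ if $C\le\rho g$ in every instance; for a randomized rule, $C$ is replaced by its expectation.

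Without attrition, that is, when all $\theta_i^t=1$, we have $C=c'n^T$. For constraints (1), $g$ is then the cost of Bethel's optimum allocation with minimum sizes $n^0$.

## 3. THE OPTIMUM TOP-UP RULE

Suppose that the requirements are $r$-convex, and write $m=m^t$. The rule takes $n^t$ to minimize

$$\sum_i c_i\{n_i+m_i^{1+r}\ell_r(n_i)\}\quad\text{over } n\in R_t. \tag{3}$$

For $r=1$, this amounts to minimizing the chi-square distance

$$D(n,m)=\sum_i c_i(n_i-m_i)^2/n_i .$$

Each term of (3) tends to infinity as $n_i$ tends to $0$ or $\infty$, so a minimum exists. Each term is strictly decreasing for $n_i<m_i$, so $n^t\ge m$. The derivative of (3) with respect to the coordinate $\ell_r(n_i)$ is $c_i(m_i^{1+r}-n_i^{1+r})$. Since $R_t$ is convex in these coordinates, $n=n^t$ satisfies

$$\sum_i c_i\,(n_i^{1+r}-m_i^{1+r})\,\{\ell_r(u_i)-\ell_r(n_i)\}\le0\quad\text{for all }u\in R_t. \tag{4}$$

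Put $\kappa_r=(1+r)^{1/r}$ and $\kappa_0=e$, so that $\kappa_1=2$ and $\kappa_{1/2}=9/4$. For a set $\mathcal T$ of rounds, let $g(\mathcal T)$ be the value of $g$ when only the requirements of those rounds are imposed.

**Theorem 1.** *For $r$-convex requirements, rule (3) has ratio $\kappa_r$. Moreover, for every set $\mathcal T$ of rounds,*

$$c'n^0+\sum_{t\in\mathcal T}c'(n^t-m^t)\le\kappa_r\,g(\mathcal T). \tag{5}$$

Thus, with variance constraints, if each sponsor pays for its own supplement, no group of sponsors pays more than twice the cost of the best survey it could have planned for itself.

*Proof.* Let $q(z)=(z^r-1)/r$, or $\log z$ if $r=0$. Define

$$\psi(z)=\int_z^\infty\{1-q(y)\}_+\,dy,\qquad \Psi(n,u)=\sum_i c_iu_i\,\psi(n_i/u_i).$$

The function $\psi$ is nonnegative, nonincreasing and convex. The integrand vanishes at $y=\kappa_r$, and integration gives $\psi(0)=\kappa_r$. The integrand is at least 1 on $(0,1)$, so $\psi(1)\le\kappa_r-1$.

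Let $u^0=n^0,u^1,\dots,u^T$ be any plan with $u^t\ge\theta^tu^{t-1}$ for all $t$ and $u^t\in R_t$ for $t\in\mathcal T$. We follow $\Psi(n,u)$ through the three parts of a round.

First, attrition multiplies the $i$-th term by $\theta_i^t$, and so does not increase $\Psi$.

Second, the plan raises its sample to $u^t$. With $z=n_i/u_i$, convexity gives

$$\partial\Psi/\partial u_i=c_i\{\psi(z)-z\psi'(z)\}\le c_i\psi(0).$$

Hence $\Psi$ increases by at most $\kappa_r$ times the plan's payment.

Third, the rule raises its sample from $m$ to $n$, with $u=u^t$ fixed. This never increases $\Psi$. Furthermore, for $m_i\le z\le n_i$,

$$1+\psi'(z/u_i)\le q(z/u_i)=z^r\{\ell_r(u_i)-\ell_r(z)\}\le z^r\{\ell_r(u_i)-\ell_r(n_i)\}.$$

Integrate from $m_i$ to $n_i$, multiply by $c_i$, and sum. If $t\in\mathcal T$, then (4) gives

$$c'(n-m)+\Psi(n,u)-\Psi(m,u)\le0.$$

Initially $\Psi\le(\kappa_r-1)c'n^0$, and $\Psi$ is never negative. Adding over the rounds proves (5). ∎

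The next lemma supplies all of the lower bounds.

**Lemma 1.** *Let $w_1,\dots,w_T$ be positive integers and $u_1,\dots,u_T$ positive numbers. Define $M_t$ by*

$$\ell_r(M_t)=\sum_{s\ge t}w_s\ell_r(u_s)\Big/\sum_{s\ge t}w_s.$$

*For $T$ rounds of $r$-convex requirements without attrition, no rule has ratio less than $\sum w_tM_t/\sum w_tu_t$.*

*Proof.* Take $I=\sum w_t$ strata with $c_i=1$ and $n_i^0\le u_t\le N_i$ for all $i,t$. Divide the strata at random into groups $G_t$ of sizes $w_t$. In round $t$, announce the domain $U_t=G_t\cup\dots\cup G_T$ and require

$$|U_t|^{-1}\sum_{i\in U_t}\ell_r(n_i)\le\ell_r(M_t). \tag{6}$$

The allocation equal to $u_t$ on each $G_t$ meets every requirement, so $g\le\sum w_tu_t$.

Since $\ell_r$ is convex and decreasing, (6) forces the average of $n_i^t$ over $U_t$ to be at least $M_t$. Given everything known to the rule in round $t$, the group $G_t$ is a simple random sample from $U_t$. Therefore

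$$E\sum_{i\in G_t}n_i^T\ge E\sum_{i\in G_t}n_i^t\ge w_tM_t.$$

For at least one division of the strata, the expected cost is thus at least $\sum w_tM_t$. ∎

**Theorem 2.** *When $I$ and $T$ are unrestricted, no rule for $r$-convex requirements has ratio less than $\kappa_r$, even with randomization and without attrition. The best ratios for variance constraints, for class (a) and for class (b) are respectively $2$, $9/4$ and $e$.*

*Proof.* In Lemma 1 take $w_t=1$ and $u_t=1/k$, where $k=T+1-t$. As $k\to\infty$,

$$kM_t=\Big\{k^{-1}\sum_{l=1}^k(l/k)^r\Big\}^{-1/r}\to\kappa_r .$$

For $r=0$, likewise, $kM_t=k/(k!)^{1/k}\to e$. Since $\sum1/k$ diverges, the bound in the lemma tends to $\kappa_r$.

Now take identical strata. For $r=1$, (6) bounds the variance of a domain mean. For $r=\tfrac12$, it bounds the expected sum of the absolute errors of the stratum means in the domain. For $r=0$, it bounds their generalized variance. So the lower bounds hold within the three classes, and Theorem 1 matches them. ∎

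## 4. SENSITIVITY OF SURVEY COST TO REVISIONS

The factor 2 allows for a poor initial plan and arbitrarily many revisions. This section considers each in turn, for $r=1$ and no attrition.

Let $u$ meet all the requirements. By (4), a step of the rule from $m$ to $n$ satisfies

$$D(u,n)-D(u,m)=\sum_i c_i\Big\{\frac{n_i^2-m_i^2}{u_i}-2(n_i-m_i)\Big\}\le-D(n,m)\le0.$$

Hence $D(u,n^T)\le D(u,n^0)$, and the Cauchy-Schwarz inequality gives

$$C\le c'u\,\Big\{1+\sqrt{D(u,n^0)/c'u}\Big\}.$$

The square root is the cost-weighted root mean square of the relative errors $(n_i^0-u_i)/u_i$. If the initial plan is within 10% of the eventual optimum in this sense, the final cost exceeds the optimum by at most 10%, however many revisions are made.

Next suppose that at most $T$ rounds will occur, with $T$ known. For $1\le\rho\le2$, put $s_0=0$ and

$$b_t=\sqrt\rho-\sqrt{\rho-1-s_{t-1}^2/4},\qquad s_t=2\sqrt\rho-1/b_t. \tag{7}$$

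Let $\rho_T$ be the least $\rho$ for which the radicands in (7) are nonnegative for $t=1,\dots,T$.

**Theorem 3.** *For at most $T$ rounds of variance constraints, with any number of constraints per round, continuous sample sizes and no attrition, the best ratio is $\rho_T$.*

Some values are

$$\rho_1=1,\quad\rho_2=9/8,\quad\rho_3=(1+\sqrt2)/2,\quad\rho_4\approx1.268,\quad\rho_{10}\approx1.465.$$

In particular, one unforeseen revision, however extensive, need never add more than 12.5% to the optimum cost.

*Proof.* We begin with the recursion. The quadratic equation solved by $b_t$ gives

$$s_t=b_t+s_{t-1}^2/(4b_t)\ge s_{t-1}, \tag{8}$$

so $b_t$ is nondecreasing. Since $b_t\ge\sqrt\rho-\sqrt{\rho-1}$ is bounded away from zero, the admissible values of $\rho$ form a closed set. At $\rho=2$, induction gives $s_t<\sqrt2$, and every radicand exceeds $\tfrac12$. Thus $\rho_T$ exists and is less than 2.

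Now fix $\rho=\rho_T$. By minimality, some radicand is zero. The radicand after it equals $-1/(4\rho)$, so the zero must be the last one. Hence $b_t<\sqrt\rho$ for $t<T$, and $b_T=\sqrt\rho$.

For the upper bound, put $b_0=0$ and $\tilde n^0=n^0$. Let $\tilde n^t$ minimize

$$D\big(n,(b_{t-1}/b_t)\tilde n^{t-1}\big)\quad\text{over } n\in R_t,\ n\ge n^0,$$

and take $n^t=\max(n^{t-1},\tilde n^t)$. The first round is thus the ordinary least cost allocation. Suppressing the stratum index, define $h_t=b_t\tilde n^t$ and

$$Z_t=\sum_{k=1}^t b_k\,(h_k^2-h_{k-1}^2)/h_k .$$

The argument preceding (4) shows that $h_t$ is nondecreasing. Let $u\ge n^0$ meet all the requirements. Multiplying (4) by $b_t^2$ and adding over the rounds gives

$$\sum_i c_ih_{iT}^2/u_i\le\sum_i c_iZ_{iT}. \tag{9}$$

By (8),

$$s_{t-1}h_{t-1}+b_t(h_t^2-h_{t-1}^2)/h_t\le s_th_t, \tag{10}$$

with equality when $h_{t-1}=s_{t-1}h_t/(2b_t)$. Induction gives $Z_t\le s_th_t$, which by (7) says that $\tilde n^t\le2\sqrt\rho\,h_t-Z_t$. The right side is nondecreasing in $t$, because $Z_t-Z_{t-1}\le2b_t(h_t-h_{t-1})$ and $b_t\le\sqrt\rho$. It therefore bounds $n^t$ as well. By (9),

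$$C\le\sum_i c_i\,(2\sqrt\rho\,h_{iT}-h_{iT}^2/u_i)\le\rho\,c'u.$$

The same argument applies if the rounds stop early.

For the lower bound, choose numbers $h_0=0$, $h_1=1$ and $h_{t+1}=2b_{t+1}h_t/s_t$. Equality then holds in (10), so $Z_t=s_th_t$. Put $M_t=h_t/b_t$ and $u_t=h_t/\sqrt\rho$. Since $2b_t+1/b_t\ge2\sqrt2>2\sqrt\rho$, we have $s_t<2b_t$. Consequently

$$u_t<M_t<M_{t+1}\quad(t<T),\qquad u_T=M_T.$$

Working backward from $T$, we can therefore choose positive weights $w_t$ such that each $M_t$ is the weighted harmonic mean of $u_t,\dots,u_T$. Then

$$\sum_t w_tZ_t=\sum_k(h_k^2-h_{k-1}^2)\sum_{t\ge k}w_t/u_t=\sum_t w_th_t^2/u_t=\rho\sum_t w_tu_t.$$

Also $Z_t+M_t=2\rho u_t$, so $\sum w_tM_t=\rho\sum w_tu_t$. Approximate the weights by rationals, scale them to integers, and apply Lemma 1. ∎

## 5. JOINT CONFIDENCE REQUIREMENTS

Let $\gamma$ denote standard normal measure. With $J$ variables, the probability in (c) equals $\gamma(e^A\tilde K)$, where

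$$\tilde K=\Big\{(y_1,\dots,y_I)\in\mathbb R^{IJ}:\sum_i W_iS_i^{1/2}y_i\in K\Big\}$$

and $A$ is diagonal, with $\tfrac12\log n_i$ repeated $J$ times for each $i$. If $K=-K$, this probability is nondecreasing in the entries of $A$ (Anderson 1955) and log-concave in them (Cordero-Erausquin, Fradelizi, and Maurey 2004). The requirement is then 0-convex at every level. The next theorem removes the symmetry.

**Theorem 4.** *Let $K\subset\mathbb R^d$ be closed and convex.*

*(i) If $\gamma(K)\ge0.9$ and $A$ is symmetric, then $\frac{d^2}{ds^2}\log\gamma(e^{sA}K)\le0$ at $s=0$.*

*(ii) If $0.9\le p<1$, the set of diagonal matrices $A$ with $\gamma(e^AK)\ge p$ is convex, and it is closed under increasing the diagonal entries.*

*Consequently, rule (3) with $r=0$ has ratio $e$ for feasible requirements (c), provided that each has either a symmetric region or a level of at least $0.9$.*

The proof applies the $L^2$ method of Cordero-Erausquin, Fradelizi, and Maurey once more than they do, which produces a remainder term. Ehrhard's inequality then shows that this remainder outweighs the effect of asymmetry. For remainder estimates in the symmetric case, see Herscovici *et al.* (2023) and Putterman (2026).

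*Proof.* Let $X$ be standard normal conditioned on $K$, with mean $\mu$ and covariance $\Sigma$. Differentiation shows that the derivative in (i) is $\operatorname{Var}(X'AX)-2E|AX|^2$. We first prove that, whenever $\gamma(K)>0$,

$$\operatorname{Var}(X'AX)-2E|AX|^2\le2\operatorname{tr}\{A^2(\mu\mu'-\Gamma)\},\qquad \Gamma=\Sigma(\mathrm{Id}-\Sigma)(3\,\mathrm{Id}+\Sigma)^{-1}. \tag{11}$$

It is enough to do so when $X$ has density proportional to $\exp\{-|x|^2/2-V(x)\}$, with $V\ge0$ smooth and convex. Indeed, take $V$ to be $\epsilon^{-1}$ times the distance to $K$, mollified at radius $\epsilon$. As $\epsilon\to0$, all moments converge by dominated convergence.

Let $\mathcal L\omega=\Delta\omega-(x+\nabla V)'\nabla\omega$. For smooth $\omega$ of compact support, Bochner's identity gives

$$E(\mathcal L\omega)^2\ge E|\nabla\omega|^2+E\|\nabla^2\omega\|^2,$$

where the last norm is the Frobenius norm. The functions $\mathcal L\omega$ are dense among the square integrable functions of mean zero (Cordero-Erausquin, Fradelizi, and Maurey 2004). So, if $f$ is smooth and $f$ and $\nabla f$ are square integrable,

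$$\begin{aligned}\operatorname{Var}f&=\sup_\omega\{2E\,\nabla f'\nabla\omega-E(\mathcal L\omega)^2\}\\ &\le\sum_k\sup_\zeta\{2E\,\zeta\,\partial_kf-E\zeta^2-E|\nabla\zeta|^2\},\end{aligned} \tag{12}$$

where $\zeta$ is smooth with compact support. Dropping the last term gives $\operatorname{Var}f\le E|\nabla f|^2$. Applying this inequality to $\zeta$ in (12), and maximizing, gives

$$\operatorname{Var}f\le\tfrac12E|\nabla f|^2+\tfrac12|E\nabla f|^2. \tag{13}$$

We now use (13) in (12). Choose coordinates in which $\Sigma$ is diagonal, with entries $\sigma_l\in(0,1]$. Write

$$\zeta=E\zeta+\alpha'(x-\mu)+h,\qquad\alpha=E\nabla\zeta,\qquad\beta=E(hX),$$

so that $Eh=0$ and $E\nabla h=0$. Bessel's inequality gives $Eh^2\ge\sum\beta_l^2/\sigma_l$. Applying (13) to $h+\xi'x$ and optimizing over $\xi$ gives

$$E|\nabla h|^2\ge2Eh^2+2\sum_l\beta_l^2/(1-\sigma_l).$$

Here $\beta_l=0$ if $\sigma_l=1$, and $0/0$ is read as $0$.

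For $f=x'Ax$ we have $\partial_kf=2a'x$, where $a'$ is the $k$-th row of $A$. After maximizing over $E\zeta$, the $k$-th expression in the second line of (12) is at most

$$4(a'\mu)^2+\sum_l\Big\{4a_l(\sigma_l\alpha_l+\beta_l)-(1+\sigma_l)\alpha_l^2-2\alpha_l\beta_l-\Big(\frac3{\sigma_l}+\frac2{1-\sigma_l}\Big)\beta_l^2\Big\}.$$

Drop the index $l$, and maximize each summand first over $\alpha$ and then over $\beta$. This gives

$$\frac{4a^2\sigma^2+4a\beta}{1+\sigma}-\frac{(3+\sigma)\beta^2}{\sigma(1-\sigma^2)}\le\frac{4a^2\sigma(1+\sigma)}{3+\sigma}=2a^2\Big\{\sigma-\frac{\sigma(1-\sigma)}{3+\sigma}\Big\}.$$

Summing over $l$ and $k$ proves (11), since $E|AX|^2=\operatorname{tr}(A^2\Sigma)+|A\mu|^2$.

Return now to the conditioned normal vector. Let $\varphi$ and $\Phi$ be the normal density and distribution function, and put $z=\Phi^{-1}(\gamma(K))$ and $\eta=\varphi(z)/\Phi(z)$. By Ehrhard's (1983) inequality, $F(x)=\Phi^{-1}(\gamma(K-x))$ is concave; the case $K=\mathbb R^d$ is trivial and is excluded. At $x=0$, the gradient and Hessian of $\log\gamma(K-x)$ are

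$$\mu=\eta\nabla F,\qquad \Sigma-\mathrm{Id}=\eta\nabla^2F-\eta(z+\eta)\nabla F\,\nabla F'.$$

It follows that

$$\mathrm{Id}-\Sigma\succeq(1+z/\eta)\,\mu\mu'. \tag{14}$$

Suppose that $\gamma(K)\ge0.9$. Then $z>1.28$ and $\eta<0.2$, so (14) gives $\sum\mu_l^2/(1-\sigma_l)\le1/7.4$. Among sets of a given measure, a half-space has the largest conditional mean in any one direction, so $|\mu|\le\eta$. A density bounded by $M$ has variance at least $1/(12M^2)$. Taking $M=1/(0.9\sqrt{2\pi})$ gives $\sigma_l>0.42$. Therefore

$$\sum_l\frac{\mu_l^2}{\Gamma_{ll}}=\sum_l\mu_l^2\Big(\frac3{\sigma_l}+\frac4{1-\sigma_l}\Big)\le\frac{3(0.04)}{0.42}+\frac4{7.4}<1.$$

By the Cauchy-Schwarz inequality $\mu\mu'\preceq\Gamma$, and (11) proves (i).

For (ii), the derivative of $\log\gamma(e^AK)$ with respect to $A_{kk}$ is $1-EX_k^2$, with $X$ conditioned on $e^AK$. By (14), this is nonnegative whenever the measure is at least $\tfrac12$. Thus increasing the entries preserves the inequality $\gamma(e^AK)\ge p$.

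Finally, suppose that the measure is at least $p$ at both ends of a segment of diagonal matrices, but less than $p$ somewhere between. Since $p>\tfrac12$, the origin is interior to $K$. We may therefore dilate $K$ until the minimum measure on the segment equals $p$. The measure at each end then exceeds $p$. But by (i) its logarithm is concave along the segment, which is a contradiction. ∎

Some restriction on the level is necessary. For a quadrant, the probability $\Phi(ae^s)\Phi(ae^{-s})$ has a strict local minimum at $s=0$ whenever $a>0$ and $a^2+a\varphi(a)/\Phi(a)<1$. This holds when $\Phi(a)^2=0.6$, so the convexity in (ii) fails at $p=0.6$.

## 6. PROGRAMMING CONSIDERATIONS

For a single constraint (1), the solution of (3) is

$$n_i=\min\Big\{N_i,\ \sqrt{m_i^2+\lambda_ja_{ij}/c_i}\Big\}, \tag{15}$$

where $\lambda_j\ge0$ is the least value that satisfies the constraint. It can be found by bisection. Constraints arriving together may be handled one after another, since Theorem 1 covers the resulting sequence. Only the current sample sizes need to be stored.

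With no attrition and no stratum exhausted, (15) gives $n_i^2=(n_i^0)^2+\sum_j\lambda_ja_{ij}/c_i$. Apart from the initial sample, this is the form of Bethel's solution. The difference is that each multiplier is set once and never revised.

Whole numbers can be obtained without loss in the guarantee. Suppose that there is no attrition, that the $n_i^0$ are positive integers, and that each $N_i$ is an integer or infinite. The algorithm uses the equal proportions thresholds $k(k+1)$, which Wright (2012) connected with Neyman allocation. Define

$$\nu_i(y)=\min\big\{N_i,\ \min\{k\ge n_i^0:k(k+1)>y\}\big\},$$

where $k$ runs over the integers.

1. Start with $y_i=0$ for all $i$.
2. When constraint $j$ arrives, find the least $\lambda_j\ge0$ for which $\sum_i a_{ij}/\nu_i(y_i+\lambda_ja_{ij}/c_i)\le1$.
3. Add $\lambda_ja_{ij}/c_i$ to each $y_i$, and raise the sample in stratum $i$ to $\nu_i(y_i)$.

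**Theorem 5.** *For variance constraints without attrition, this algorithm costs at most twice as much as the best integer allocation $u\ge n^0$ that meets all the constraints. No integer rule guarantees a smaller factor.*

*Proof.* For $\lambda<\lambda_j$, the sum in Step 2 exceeds 1 and hence exceeds $\sum_i a_{ij}/u_i$. Integrating over $\lambda$ and adding over $j$ gives

$$\sum_i c_iQ_i(y_i)\ge0,\qquad Q_i(y)=\int_0^y\{1/\nu_i(z)-1/u_i\}\,dz.$$

It therefore suffices to show that $\nu(y)+\tfrac12Q(y)\le2u$ in each stratum. The left side increases until $\nu$ reaches $u$, so we may suppose that $k=\nu(y)\ge u$. If $k=n^0$, then $k=u$ and $Q(y)=0$, and the inequality holds.

Otherwise the integrand is nonpositive beyond $k(k-1)$. Also $\nu\ge l$ on $[l(l-1),l(l+1))$ for $l<k$. Hence $Q(y)\le2(k-1)-k(k-1)/u$, and

$$2u-k-\tfrac12Q(y)\ge\frac{(2u-k)(2u-k+1)}{2u}\ge0,$$

because $2u-k$ is an integer. For the lower bound, multiply the $u_t$ in the proof of Theorem 2 by $T!$. ∎

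## 7. EXAMPLES

Table 1 applies (15) to the standardized precision units in Bethel's (1989) survey of educational institutions, starting from a negligible sample. The floorspace constraint arrives first and the constraint on building age second. The other two constraints are then already satisfied. The final sample is about 9% larger than the optimum. With the first two constraints in the opposite order, the total is about 262.

**Table 1.** Sample Sizes When the Constraints Arrive in Sequence.

| Stratum | After Floorspace | After Age | Optimum with Foreknowledge |
|---|---|---|---|
| 1 | 52.4 | 88.3 | 90 |
| 2 | 28.8 | 32.0 | 29 |
| 3 | 29.2 | 30.6 | 27 |
| 4 | 50.3 | 50.4 | 43 |
| 5 | 40.5 | 40.5 | 34 |
| 6 | 21.2 | 21.3 | 18 |
| Total | 222.3 | 263.0 | 241 |

The second example shows how the two simpler responses of Section 1 can fail. There are strata $0,1,\dots,T$, with unit costs and one initial unit each. Objective $t$ concerns the common stratum 0 and its own stratum $t$:

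$$T/n_0+1/n_t\le1.$$

Its Neyman allocation is $n_0=T+\sqrt T$ and $n_t=1+\sqrt T$. This is compatible with all earlier choices, so it is also the cheapest supplement. Both responses therefore end with cost $\sqrt T\,(1+\sqrt T)^2$. The allocation $n_0=2T$, $n_t=2$ meets every constraint at cost $4T$, so the ratio exceeds $\sqrt T/4$.

No single objective justifies enlarging the common stratum further, although the objectives together do. Formula (15) accumulates their separate claims on it.

## 8. DISCUSSION

The factor 2 is not peculiar to stratified sampling. Regard each population unit as a stratum with $N_i=1$, and $n_i$ as its inclusion probability. Suppose that each variable is independent across units, with known means and known variances $\sigma_{ij}^2$. For any noninformative design and any design-unbiased estimator of the total, the anticipated variance is at least $\sum_i\sigma_{ij}^2(1/n_i-1)$ (Godambe and Joshi 1965), and the difference estimator attains this bound. Increasing inclusion probabilities yield nested samples if permanent random numbers are used (Brewer, Early, and Joyce 1972). Thus, apart from an arbitrarily small initial cost, rule (15) has at most twice the expected cost of any such design planned with foreknowledge. Lemma 1, applied to the inclusion probabilities, shows that no such strategy with nested samples guarantees less.

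In a repeated survey, units may be dropped at will and may cost $d_i>0$ per round in addition to the recruitment cost $c_i$. The ratio $2\kappa_r$ is then achieved by retaining the fraction $\theta_i=c_i/(c_i+d_i)$ in each round and applying (3) with unit costs $2c_i+d_i$. To see this, note that $2c_i+d_i$ is the lifetime cost of a recruit. Any competing plan $u^t$ can be replaced by $\tilde u^t=\max(u^t,\theta\tilde u^{t-1})$, which recruits at most

$$\theta_i(u_i^t-u_i^{t-1})_++(1-\theta_i)u_i^t$$

units in stratum $i$. At the new unit costs, this is at most twice the plan's actual payment, and Theorem 1 applies.

Some limitations remain. The cost bounds for rule (3) hold however the requirements are chosen, but the variance formulas presuppose that attrition is random and that requirements are not selected from the responses already collected. Estimation of the stratum variances has not been considered. The ratio $2\kappa_r$ above is not claimed to be best possible, nor is the ratio $e$ at a fixed confidence level. The least level above which Theorem 4(ii) always holds has been located only between $0.6$ and $0.9$.
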